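# Approximating the minmax relative regret in network optimization with interval data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network problems in which each of the $n$ edge weights is known only to lie in an interval with positive integer endpoints. The goal is to minimize the worst-case ratio of the weight of the chosen solution to the optimal weight. Averbakh (2005) proved that the spanning tree, shortest path and assignment versions are NP-hard. We show that none of them has a polynomial constant-factor approximation unless P = NP, and we obtain the following sharper bounds.

The spanning tree problem has a deterministic polynomial $O(\log n)$-approximation, and this order is best possible unless P = NP. The shortest path problem is equivalent, up to constant factors in the ratio and a polynomial change of size, to the minmax path problem with explicitly listed scenarios. It therefore has a randomized quasi-polynomial $O(\log^2 n)$-approximation. In directed networks it has no deterministic quasi-polynomial $(\log n)^{2-\varepsilon}$-approximation unless NP has subexponential algorithms. The assignment problem has no polynomial $2^{(\log n)^{1-\varepsilon}}$-approximation unless P = NP.

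*Keywords:* Minmax regret optimization; Relative regret; Interval data; Approximation algorithm; Hardness of approximation

## 1. Introduction

In *optimization with interval data*, a solution must be chosen before the weights are revealed, and each weight may turn out to be any number in a given interval. The *minmax regret* approach judges a solution by comparing it with the best choice in hindsight [9]. The comparison can be made by subtraction, which gives the *absolute regret*, or by division, which gives the *relative regret*.

For the absolute regret, an optimal solution for the midpoints of the intervals is a 2-approximation [6]. Kasperski and Zieliński [8] recently obtained lower bounds of about $1.0025$ for spanning trees and, under the Unique Games Conjecture, $4/3$ for assignments.

For the relative regret, Averbakh [1, Theorems 2 and 3] proved that the spanning tree, shortest path and assignment problems are NP-hard. His reduction adds a large constant to the weight of every solution. This makes the relative regret nearly proportional to the absolute regret, so the resulting instances are easy to approximate within a constant. We know of no published work on the approximability of these three relative regret problems. In this paper, we replace NP-hardness by lower bounds that grow with the number $n$ of edges. For trees we prove a matching upper bound, and for paths a nearly matching one in randomized quasi-polynomial time.

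In Section 2, we fix the notation and prove three general lemmas. Our objective, as in [1], is the worst-case ratio. We show that the bounds for the network problems also hold, up to a constant factor, for the relative regret itself, which is this ratio minus one.

In Section 3, we treat the network problems. In Section 3.1, we give a polynomial $O(\log n)$-approximation for spanning trees. Its main step replaces the maximization over scenarios by a system of edge labels with fixed prices. In Section 3.2, we show that the logarithmic ratio is optimal unless P = NP. In Sections 3.3 and 3.4, we reduce the shortest path problem to the discrete-scenario minmax path problem and back. The algorithm of Li, Xu and Zhang [11] and the conditional lower bounds of [2,7] then apply. In Section 3.5, we rule out the ratio $2^{(\log n)^{1-\varepsilon}}$ for assignments unless P = NP.

In Section 4, we note that the remaining NP-hard problem of [1], total flow-time scheduling, is much easier: standard rounding approximates its worst-case ratio within 2.

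Section 5 describes the gaps that remain.

## 2. Preliminaries

Let $E$ be a ground set, $|E|=n$, and let $A$ be a nonempty family of nonempty subsets of $E$, the *feasible solutions*. Each $e\in E$ has an uncertainty interval $[w_e^-,w_e^+]$ with positive integer endpoints. A *scenario* $s$ selects a weight $w_e^s$ from every interval, and $F(s,X)=\sum_{e\in X}w_e^s$. Minimizing $F(s,X)$ over $A$ is Problem OPT($s$). Define

$$Z(X)=\max_s\max_{Y\in A}\frac{F(s,X)}{F(s,Y)}.$$

**Problem RELROB:** Minimize $Z(X)$ over $X\in A$.

Let $X^*$ be an optimal solution and $z^*=Z(X^*)$. A solution $X$ is *$\rho$-approximate* if $Z(X)\le\rho z^*$. If Problem OPT($s$) is polynomially solvable, then $Z(X)$ can be computed in polynomial time [1, Lemma 5].

For a vector $c$ and a set $U$, we write $c(U)=\sum_{e\in U}c_e$. Put

$$l_e=w_e^-,\qquad d_e=w_e^+-w_e^-,\qquad L=\min_{Y\in A}l(Y),\qquad W=\max_{e\in E}w_e^+.$$

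Clearly $1\le z^*\le nW$. The first lemma restates [1, Lemma 3(b)].

**Lemma 1.** *For every $X\in A$,*

$$Z(X)=\max_{Y\in A}\frac{l(X)+d(X\setminus Y)}{l(Y)}.\tag{1}$$

**Proof.** The fraction equals $F(s,X)/F(s,Y)$ for the scenario with upper weights on $X\setminus Y$ and lower weights elsewhere. Hence the right side, which we call $\mu$, is at most $Z(X)$. Taking $Y=X$ shows that $\mu\ge1$. Therefore, for each $Y$, the same scenario maximizes $F(s,X)-\mu F(s,Y)$. This maximum is nonpositive, so $Z(X)\le\mu$. □

The worst-case relative regret of $X$ is $Z(X)-1$. For $\rho\ge1$, the inequality $Z(X)-1\le\rho(z^*-1)$ implies $Z(X)\le\rho z^*$. Thus our lower bounds apply unchanged to this objective. Upper bounds carry over with the help of the midpoint solution of [6].

**Lemma 2.** *Suppose that Problem* OPT($s$) *is polynomially solvable. From a $\rho$-approximate solution $X$, one can obtain in polynomial time a solution $X'$ with $Z(X')-1\le4\rho(z^*-1)$.*

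**Proof.** Let $X_0$ minimize $2l(X_0)+d(X_0)$, and let $X'$ be the better of $X$ and $X_0$. If $z^*\ge3/2$, then $Z(X)\le\rho z^*\le3\rho(z^*-1)$.

Suppose that $z^*<3/2$. By the choice of $X_0$ and (1),

$$2l(X_0)+d(X_0\setminus X^*)\le2l(X^*)+d(X^*\setminus X_0)\le l(X^*)+z^*l(X_0).$$

It follows first that $l(X_0)\le2l(X^*)\le2z^*L\le3L$, and then that

$$l(X_0)+d(X_0\setminus X^*)\le l(X^*)+3(z^*-1)L.$$

Since $d(X_0\setminus Y)\le d(X_0\setminus X^*)+d(X^*\setminus Y)$ for every $Y$, formula (1) gives $Z(X_0)\le z^*+3(z^*-1)$. □

In our reductions the intervals are so wide that the term $l(X)$ in (1) is unimportant. Given positive integers $l_e$ and nonnegative integers $\delta_e$, define

$$R(X)=\max_{Y\in A}\frac{\delta(X\setminus Y)}{l(Y)},\qquad R^*=\min_{X\in A}R(X).$$

**Lemma 3.** *Suppose that $R^*>0$, and let $M=l(E)^2$. For the intervals $[l_e,\,l_e+M\delta_e]$, every $\rho$-approximate solution $X$ of Problem* RELROB *satisfies $R(X)\le2\rho R^*$.*

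**Proof.** Integrality gives $R(X)\ge1/l(E)$ for all $X\in A$. Hence $l(X)/l(Y)\le l(E)\le MR(X)$. By (1), $MR(X)\le Z(X)\le2MR(X)$ for all $X\in A$. □

The function $R$ lets us control $X$ and $Y$ separately. A large $l_e$ keeps $e$ out of $Y$ at no cost to $X$. A large $\delta_e$ keeps $e$ out of $X$, provided that some $Y$ avoids $e$.

## 3. Network optimization problems with interval data

In this section, $E$ is the edge set of a network $G=(V,E)$ with $m$ nodes.

### 3.1. A logarithmic approximation for the spanning tree problem

Let $G$ be connected and undirected, and let $A$ be its set of spanning trees. For $\mu\ge1$, define

$$D_\mu(X)=L+\max_{Y\in A}\left(\frac{d(X\setminus Y)}{\mu}-l(Y)\right).$$

This is a rescaled form of the parametric problem of [1, Section 2]. By (1),

$$Z(X)\le\mu\quad\Longleftrightarrow\quad \frac{l(X)}{\mu}+D_\mu(X)\le L.\tag{2}$$

For $t\ge0$, let $E_t=\{e:l_e\le t\}$, $G_t=(V,E_t)$, and

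$$X_t^\mu=\{e\in X:\ l_e\le t<l_e+d_e/\mu\}.$$

Call an edge *$t$-cyclic* if it lies on a cycle of $G_t$. Two $t$-cyclic edges are *$t$-equivalent* if they lie on exactly the same cycles of $G_t$. The equivalence classes are the *$t$-classes*. Let $k_t(U)$ be the number of $t$-classes that meet a set $U\subseteq E_t$.

The next lemma combines two classical facts: the level-set formula for the weight of a minimum spanning tree, and the linear bound on the size of a simple cographic matroid.

**Lemma 4.** *For every spanning tree $X$ and every $\mu\ge1$,*

$$D_\mu(X)\le\int_0^\infty k_t(X_t^\mu)\,dt\le3D_\mu(X).$$

**Proof.** Let $\operatorname{rk}(U)$ be the largest size of a forest contained in $U$. For $U\subseteq E_t$, put

$$\kappa_t(U)=|U|-\operatorname{rk}(E_t)+\operatorname{rk}(E_t\setminus U).$$

By Kruskal's algorithm, the minimum weight of a spanning tree under positive weights $c$ is

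$$\int_0^\infty\bigl(m-1-\operatorname{rk}(\{e:c_e\le t\})\bigr)\,dt.\tag{3}$$

Take $c_e=l_e+d_e/\mu$ for $e\in X$, and $c_e=l_e$ otherwise. Then

$$D_\mu(X)=L+\frac{d(X)}{\mu}-\min_{Y\in A}c(Y).$$

Moreover, $\{e:c_e\le t\}=E_t\setminus X_t^\mu$ and $d(X)/\mu=\int_0^\infty|X_t^\mu|\,dt$. Applying (3) to both $c$ and $l$, we get

$$D_\mu(X)=\int_0^\infty\kappa_t(X_t^\mu)\,dt.$$

It remains to prove that $\kappa_t(U)\le k_t(U)\le3\kappa_t(U)$.

Project the binary cycle space of $G_t$ onto the coordinates in $U$. The kernel is the cycle space of $(V,E_t\setminus U)$, so the image has dimension $\kappa_t(U)$. The coordinate of an edge that is not $t$-cyclic vanishes on the cycle space, and the coordinates of $t$-equivalent edges agree. Let $U'\subseteq U$ contain one edge from each $t$-class that meets $U$. Then

$$\kappa_t(U)=\kappa_t(U')\le|U'|=k_t(U).$$

For the other inequality, contract the edges of $E_t\setminus U'$ in $G_t$ and delete isolated nodes. This gives a multigraph $\Gamma$, possibly with loops, whose edge set is $U'$ and whose cycle space has dimension $\kappa_t(U')$.

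The non-loop edges at a node of $\Gamma$ form a cut of $G_t$, so every cycle of $G_t$ contains an even number of them. Thus no node of $\Gamma$ has degree one, since its edge would not be $t$-cyclic. No node of degree two is incident with two distinct edges, since these would be $t$-equivalent.

Consequently, each component of $\Gamma$ is a single loop or has minimum degree at least three. A single loop contributes one to the dimension. A component of the second kind with $k$ edges has at most $2k/3$ nodes, and so contributes at least $k/3$. Summing over the components gives $|U'|\le3\kappa_t(U')$. □

The $t$-classes change with $t$. We now show that, if $\mu$ may be multiplied by four, it suffices to inspect each edge at a single value of $t$.

Let $\tau_e$ be the least $t$ for which $e$ is $t$-cyclic, with $\tau_e=\infty$ if $e$ is a bridge of $G$. Note that $\tau_e\ge l_e$. For $t'\le t$, every cycle of $G_{t'}$ is a cycle of $G_t$. This gives the following.

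**Observation.** If $e$ and $f$ are $t$-equivalent, then $\tau_e=\tau_f$, and they are $t'$-equivalent for all $t'\in[\tau_e,t]$.

Fix $\mu$, and put $h_e=l_e+d_e/\mu-\tau_e$. If $h_e>0$, let $\alpha_e$ be the unique power of two, possibly with a negative exponent, such that

$$h_e/4<\alpha_e\le h_e/2.$$

The *label* of $e$ is the pair formed by $\alpha_e$ and the $(\tau_e+\alpha_e)$-class containing $e$. The *price* of this label is $\alpha_e$. All remaining edges, including the bridges, receive a common *null label* of price zero. The labels can be computed in polynomial time.

By the Observation, two edges with non-null labels have the same label if and only if they have the same $\tau$ and the same $\alpha$ and are $(\tau+\alpha)$-equivalent. Let $\pi(U)$ be the total price of the distinct labels that occur in $U$.

**Lemma 5.** *For every spanning tree $X$, $\ D_{4\mu}(X)\le\pi(X)\le3D_\mu(X)$.*

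**Proof.** Suppose that $e\in X_t^{4\mu}$ is $t$-cyclic. Then

$$\tau_e\le t<l_e+\frac{d_e}{4\mu}=\frac{3l_e+\tau_e+h_e}{4}\le\tau_e+\frac{h_e}{4}.$$

Hence $h_e>0$ and $t\in[\tau_e,\tau_e+\alpha_e)$. By the Observation, all edges with the label of $e$ are $t$-equivalent. Therefore $k_t(X_t^{4\mu})$ is at most the number of non-null labels of $X$ whose interval $[\tau,\tau+\alpha)$ contains $t$. The length of this interval is the price of the label. Integration and Lemma 4 give $D_{4\mu}(X)\le\pi(X)$.

For the second inequality, choose in $X$ one representative edge $e$ for each non-null label of $X$. Put

$$J_e=[\tau_e+\alpha_e,\ \tau_e+2\alpha_e).$$

If $t\in J_e$, then $e$ is $t$-cyclic, and $e\in X_t^\mu$ because $2\alpha_e\le h_e$.

Suppose that two representatives $e,f$ are $t$-equivalent for some $t\in J_e\cap J_f$. Then $\tau_e=\tau_f$. Both $\alpha_e$ and $\alpha_f$ equal the largest power of two not exceeding $t-\tau_e$. By the Observation, $e$ and $f$ are $(\tau_e+\alpha_e)$-equivalent. They thus have the same label, so $e=f$.

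It follows that $k_t(X_t^\mu)$ is at least the number of intervals $J_e$ that contain $t$. Integration and Lemma 4 give $\pi(X)\le3D_\mu(X)$. □

For $U\subseteq E$, define

$$C(U)=\frac{l(U)}{4\mu}+\pi(U).$$

Minimizing $C$ is a weighted form of the minimum label spanning tree problem, to which the usual greedy argument applies (cf. [10,15]). Let $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

**Lemma 6.** *A spanning tree $X$ with $C(X)\le H_{m-1}C(X^*)$ can be found in polynomial time.*

**Proof.** Start with the empty forest $B$. While $k=m-1-|B|$ is positive, consider the nonempty sets $U\subseteq E\setminus B$ whose edges share one label and for which $B\cup U$ is a forest. Add to $B$ such a set with the least ratio $C(U)/|U|$. For a given label and cardinality, the best set is found by Kruskal's algorithm after contracting $B$. Hence each step takes polynomial time.

The tree $X^*$ contains $k$ edges that complete $B$ to a spanning tree. Grouping them by label gives admissible sets whose $C$-values sum to at most $C(X^*)$. So the chosen set satisfies

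$$C(U)\le\frac{|U|}{k}\,C(X^*)\le(H_k-H_{k-|U|})\,C(X^*).$$

The function $C$ is subadditive, and the bound follows by summing over the steps. □

**Theorem 1.** *For the spanning tree problem, a $24H_{m-1}$-approximate solution of Problem* RELROB *can be found in deterministic polynomial time.*

**Proof.** Apply Lemma 6 for $\mu=1,2,4,\dots,2^{\lceil\log_2(nW)\rceil}$, and return the tree with the smallest value of $Z$. One of these values satisfies $z^*\le\mu<2z^*$. Let $X$ be the tree found for it.

By Lemma 5 and (2),

$$C(X^*)\le3\left(\frac{l(X^*)}{\mu}+D_\mu(X^*)\right)\le3L.$$

By Lemmas 5 and 6,

$$\frac{l(X)}{4\mu}+D_{4\mu}(X)\le C(X)\le3H_{m-1}L.$$

Using the definition of $D_{4\mu}$ and the inequality $L\le l(Y)$, we find that every spanning tree $Y$ satisfies

$$l(X)+d(X\setminus Y)\le4\mu\bigl(l(Y)+(3H_{m-1}-1)L\bigr)\le12H_{m-1}\,\mu\,l(Y).$$

By (1), $Z(X)\le12H_{m-1}\mu\le24H_{m-1}z^*$. □

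### 3.2. Optimality of the logarithmic ratio

We use the following result [4,14]. There is a constant $c_0>0$ such that, unless P = NP, set cover has no polynomial $(c_0\ln\nu)$-approximation, where $\nu$ is the sum of the sizes of the sets.

**Theorem 2.** *There is a constant $c>0$ such that, unless* P = NP, *Problem* RELROB *for spanning trees has no polynomial $(c\ln n)$-approximation. This holds even if only two distinct intervals occur and their endpoints are polynomially bounded in $n$.*

**Proof.** Let $B_1,\dots,B_k$ be the sets of a set cover instance. After doubling every element, we may assume that each set has at least two elements.

Create a node $o$, and a node $(i,j)$ whenever $i\in B_j$. For each $j$, form a cycle through $o$ and the nodes $(i,j)$, $i\in B_j$. For each element $i$, join all the nodes $(i,j)$ by a path, whose edges we call *links*. A spanning tree has $r=\sum_j|B_j|$ edges, and $n\le3r$. Set $(l_e,\delta_e)=(1,1)$ on cycle edges and $(l_e,\delta_e)=(r^2,0)$ on links.

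Let $q(X)$ be the number of the $k$ cycles that share an edge with the spanning tree $X$. For each element $i$, some edge of $X$ leaves the set of nodes $(i,j)$. It must be an edge of a cycle $j$ with $i\in B_j$. Thus $X$ yields a cover of size $q(X)\ge1$. Conversely, the cycles of any cover, together with all links, form a connected spanning subgraph. Hence the minimum of $q(X)$ is the minimum size of a cover.

A spanning tree $Y$ without links is obtained by deleting one arbitrary edge from each cycle, and it has $l(Y)=r$. The maximum of $\delta(X\setminus Y)$ over these trees is $q(X)$. If $Y$ contains a link, then

$$\frac{\delta(X\setminus Y)}{l(Y)}\le\frac{r}{r^2}\le\frac{q(X)}r.$$

Therefore $R(X)=q(X)/r$. By Lemma 3, a $\rho$-approximation for Problem RELROB gives a $2\rho$-approximation for set cover. The intervals of Lemma 3 have the stated form. □

### 3.3. From the shortest path problem to a discrete-scenario problem

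Let $G$ be directed or undirected, and let $A$ be the set of simple paths from a node $a$ to a node $b$. We compare Problem RELROB with the following problem.

**Problem MINMAX:** Given $K$ nonnegative rational cost vectors $g_1,\dots,g_K$ on the edges, find a path $P$ from $a$ to $b$ that minimizes $g(P)=\max_k g_k(P)$.

Its optimal value is denoted by $g^*$.

Fix a path $Y_0$ with $l(Y_0)=L$. Let its nodes be $v_0=a,v_1,\dots,v_p=b$ and its edges $e_1,\dots,e_p$. For $i<j$, a *detour* from $v_i$ to $v_j$ is a path from $v_i$ to $v_j$ that uses no edge of $Y_0$. If one exists, we call $I=\{e_{i+1},\dots,e_j\}$ a *segment*, and we let $c(I)>0$ be the least $l$-length of such a detour. For a family $\mathcal I$ of segments, put $c(\mathcal I)=\sum_{I\in\mathcal I}c(I)$.

**Lemma 7.** (a) *If the segments of $\mathcal I$ are pairwise disjoint, then some $Y\in A$ avoids all their edges and has $l(Y)\le L+c(\mathcal I)$.*

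(b) *For every $Y\in A$, some family $\mathcal I$ of segments covers $Y_0\setminus Y$ and has $c(\mathcal I)\le l(Y)$.*

**Proof.** (a) In $Y_0$, replace every segment of $\mathcal I$ by its shortest detour. Extract a simple path from the resulting walk.

(b) Cut $Y$ at all its nodes that lie on $Y_0$. Each piece is either an edge of $Y_0$ or a path using no edge of $Y_0$. Let $\mathcal I$ consist of the segments determined by pieces of the second kind that lead from some $v_i$ to some $v_j$ with $i<j$. Then $c(\mathcal I)\le l(Y)$.

Let $e_k\notin Y$. Since $Y$ leads from $v_0$ to $v_p$, some piece leads from a node $v_i$ with $i<k$ to a node $v_j$ with $j\ge k$. The only edge of $Y_0$ that does this is $e_k$. So the piece is a detour, and its segment contains $e_k$. □

**Theorem 3.** *A shortest path instance of Problem* RELROB *with $n$ edges can be transformed in polynomial time into an instance of Problem* MINMAX *with $O(n)$ edges and $O(n^2)$ cost vectors. Every $\rho$-approximate solution of the latter yields a $10\rho$-approximate solution of the former.*

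**Proof.** Add a parallel *copy* $e'$ of each edge $e\in Y_0$. Define a cost vector $g_0$, and a cost vector $g_I$ for each segment $I$, by

$$g_0(e)=\frac{l_e+d_e}{L}\quad(e\in E),\qquad g_0(e')=\frac{l_e}{L}\quad(e\in Y_0),\qquad g_I(e')=\frac{d_e}{c(I)}\quad(e\in I).$$

All other costs are zero. Parallel edges can be removed by subdivision if desired.

Let $P$ be a path from $a$ to $b$ in the new network, and let $X$ be the corresponding path of $G$. Given $Y\in A$, take the family $\mathcal I$ of Lemma 7(b). For each $e\in X\setminus Y$, either $P$ uses $e$ itself, or $P$ uses $e'$ and $e$ belongs to a segment of $\mathcal I$. Hence

$$l(X)+d(X\setminus Y)\le L\,g_0(P)+\sum_{I\in\mathcal I}c(I)\,g_I(P)\le2g(P)\,l(Y).$$

Thus $Z(X)\le2g(P)$, and it suffices to prove that $g^*\le5z^*$.

Call a segment $I$ *heavy* if $d(X^*\cap I)>2z^*c(I)$. Let $\mathcal I$ be a family of pairwise disjoint heavy segments with union $U$. By Lemma 7(a) and (1),

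$$d(X^*\cap U)\le z^*\bigl(L+c(\mathcal I)\bigr)\le z^*L+\tfrac12\,d(X^*\cap U).$$

So $d(X^*\cap U)\le2z^*L$.

Let $B$ be the union of all heavy segments. Take an inclusion-minimal family of heavy segments with union $B$, and number its members from left to right. By minimality, only consecutive members can overlap. The odd-numbered members are therefore pairwise disjoint, and so are the even-numbered ones. It follows that $d(X^*\cap B)\le4z^*L$.

Obtain $P^*$ from $X^*$ by replacing each of its edges in $Y_0\setminus B$ with the copy of that edge. Using (1) with $Y=Y_0$, we get

$$L\,g_0(P^*)=l(X^*)+d(X^*\setminus Y_0)+d(X^*\cap B)\le5z^*L.$$

If $I$ is heavy, then $g_I(P^*)=0$. Otherwise $g_I(P^*)\le d(X^*\cap I)/c(I)\le2z^*$. Hence $g^*\le5z^*$. □

### 3.4. The converse reduction and its consequences

**Theorem 4.** *An instance of Problem* MINMAX *with $n$ edges and $K$ cost vectors can be transformed in polynomial time into a shortest path instance of Problem* RELROB *with $O(nK)$ edges. Every $\rho$-approximate solution of the latter yields a $4\rho$-approximate solution of the former.*

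**Proof.** Scale the costs to integers. The case $g^*=0$ is recognized and solved by searching the edges whose costs are all zero, so assume that $g^*>0$.

Replace each edge $e$ by a path of $2K+1$ edges. The edge in position $2k$ is *marked* and is denoted by $(e,k)$. The other edges are *links*. No two marked edges share a node, and none contains an original node.

Put $u_0=a$ and $u_K=b$, and add new nodes $u_1,\dots,u_{K-1}$. For each $k$, add $n+1$ *connectors* that join the edges $(e,k)$, $e\in E$, in any order, into a path $Q_k$ from $u_{k-1}$ to $u_k$. Add also a *bypass* edge from $u_{k-1}$ to $u_k$. In the directed case, orient all these paths and edges in the stated direction.

Let $T=K(2n+1)$ and $\Delta=\sum_k g_k(E)$. Set

$$(l,\delta)=\begin{cases}(1,\ g_k(e))&\text{on the marked edge }(e,k),\\(KT,\ 0)&\text{on links},\\(1,\ \Delta)&\text{on connectors},\\(T,\ \Delta)&\text{on bypasses}.\end{cases}$$

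A path from $a$ to $b$ without links uses, for each $k$, either $Q_k$ or the $k$th bypass. Let $Y^0$ be the path of this kind with no bypass, and let $Y^k$ be the one whose only bypass is the $k$th. Each of $Y^0,\dots,Y^K$ has $l$-length at most $2T$.

Call a path $X$ *proper* if it has no connector or bypass. The proper paths are exactly the subdivisions of the paths $P$ of the original network. For such a pair, we claim that

$$\frac{g(P)}{2T}\le R(X)\le\frac{g(P)}{T}.\tag{4}$$

The first inequality follows from $\delta(X\setminus Y^k)=g_k(P)$. For the second, consider any path $Y$. If $Y$ contains a link, then $l(Y)\ge KT$, while $\delta(X)\le Kg(P)$. If $Y$ contains no link and $j$ bypasses, then $l(Y)\ge jT$ and $\delta(X\setminus Y)\le jg(P)$. This proves (4).

If $X$ is not proper, it contains an edge with $\delta=\Delta$, and one of $Y^0,\dots,Y^K$ avoids that edge. Then $R(X)\ge\Delta/(2T)\ge g(P)/(2T)$ for every original path $P$.

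Thus $0<R^*\le g^*/T$, and every $X$ yields a path $P$ with $g(P)\le2TR(X)$. Lemma 3 completes the proof. □

Both reductions take directed networks to directed networks and undirected ones to undirected ones. We combine them with three known results on Problem MINMAX.

1. Li, Xu and Zhang [11] give a randomized quasi-polynomial $O(\log n\log K)$-approximation for directed networks. It applies to undirected networks after each edge is replaced by two opposite arcs.
2. Kasperski and Zieliński [7, proof of Theorem 1] reduce 3-SAT to directed or undirected instances with gap $2^{t+1}$. For each fixed $t$, the reduction takes polynomial time.
3. Carlson, Makarychev and Mosenzon [2, Theorem 1.4] assume that NP is not contained in $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$. They show that, for an absolute constant $c_1$ and every $c>0$, no deterministic algorithm running in time $O(2^{(\log N)^c})$ on directed instances of size $N$ achieves the ratio $\bigl(\log N/(c_1c(\log\log N)^2)\bigr)^2$.

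Our reductions change the size only polynomially, so we obtain

**Corollary 1.** *Consider Problem* RELROB *for shortest paths.*

(a) *In directed and undirected networks, it has a randomized quasi-polynomial $O(\log^2n)$-approximation.*

(b) *In both kinds of network, it has no polynomial constant-factor approximation unless* P = NP.

(c) *In directed networks, for every fixed $\varepsilon\in(0,1)$, it has no deterministic quasi-polynomial $(\log n)^{2-\varepsilon}$-approximation unless* $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

### 3.5. Hardness of approximating the assignment problem

Let $G$ be a complete bipartite graph with parts $V_1,V_2$ of size $r$, so that $n=r^2$. Let $A$ be its set of perfect matchings. We reduce from the following problem.

**Problem MMSA$_3$:** Given a monotone formula

$$\bigwedge_i\ \bigvee_j\ \bigwedge_{k\in T_{ij}}x_k,\tag{5}$$

in which all index sets are nonempty, find a satisfying assignment with the fewest true variables.

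Dinur and Safra [3] proved that, for every fixed $\varepsilon\in(0,1)$, this problem is NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$, where $N$ is the size of the formula. Minimizing the number of labels on a perfect matching is known to be hard for similar reasons [13]. Our task is to make the relative regret count such labels.

**Theorem 5.** *Unless* P = NP, *Problem* RELROB *for assignments has no polynomial $2^{(\log n)^{1-\varepsilon}}$-approximation for any fixed $\varepsilon\in(0,1)$. This holds even if all interval endpoints are polynomially bounded in $n$.*

**Proof.** Let (5) have $K$ variables. For each $i$, create nodes $u_i\in V_1$ and $v_i\in V_2$. For each term $T_{ij}$, join them by a new path with $2|T_{ij}|+3$ edges. *Mark* the edges in positions $3,5,\dots,2|T_{ij}|+1$, one with each variable of the term. The other edges of these paths are *links*.

For each variable $x_k$, create a *hub* edge $a_kb_k$ on new nodes $a_k\in V_1$ and $b_k\in V_2$. For each edge $yz$ marked with $x_k$, where $y\in V_1$, add the *connectors* $yb_k$ and $a_kz$. Add as *fillers* the edges $u_iv_i$ and, for each term path, the edge between its second and next-to-last nodes.

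The marked edges, hubs and fillers form a perfect matching $Y_0$. Its size $r$ is linear in the size of (5), and $K\le r$. Complete the bipartite graph, and set

$$(l,\delta)=\begin{cases}(1,\ 1)&\text{on marked edges},\\(1,\ 0)&\text{on hubs},\\(r^2,\ 0)&\text{on links},\\(1,\ r^3)&\text{on connectors and fillers},\\(r^2,\ r^3)&\text{on all other edges}.\end{cases}$$

Call a perfect matching *proper* if it uses only marked edges, hubs and links. A proper matching contains all hubs. For each $i$, it contains the odd-position edges of exactly one path from $u_i$ to $v_i$, and the even-position edges of the others. Hence proper matchings correspond to choices of one term for each $i$.

For a proper $X$, let $q(X)\ge1$ be the number of variables that mark its edges. Setting these variables to true satisfies (5). The minimum of $q(X)$ over proper matchings equals the optimum $q^*$ of Problem MMSA$_3$.

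We claim that $R(X)=q(X)/r$ for every proper $X$. First let $Y$ use only edges with $l=1$, so that $l(Y)=r$. If $Y$ omits an edge $yz$ marked with $x_k$, it must match $y$ to $b_k$. Thus $Y$ omits at most one marked edge for each variable, and $\delta(X\setminus Y)\le q(X)$.

This bound is attained. For each variable $x_k$ that marks an edge of $X$, choose one such edge $yz$. In $Y_0$, replace $yz$ and $a_kb_k$ by $yb_k$ and $a_kz$.

Any other $Y$ has $l(Y)\ge r^2$, and so $\delta(X\setminus Y)/l(Y)\le r/r^2\le q(X)/r$. The claim follows.

If $X$ is not proper, it contains an edge with $\delta=r^3$. A proper $Y$ avoids this edge and has $l(Y)\le r^3$. Hence $R(X)\ge1\ge K/r$. In this case we set all variables to true.

Therefore $R^*=q^*/r$, and every $X$ yields a satisfying assignment with at most $rR(X)$ true variables. By Lemma 3, a $\rho$-approximation for Problem RELROB gives a $2\rho$-approximation for Problem MMSA$_3$. All interval endpoints are polynomial in $r$. Finally, $n=O(N^2)$, so for large $N$

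$$2\cdot2^{(\log n)^{1-\varepsilon}}\le2^{(\log N)^{1-\varepsilon/2}}.$$

The result of [3] now applies. □

**Remark 1.** The ratio $r+1$ is attainable in polynomial time. Let $L_e$ be the least $l$-weight of a feasible solution avoiding $e$, with $L_e=\infty$ if there is none. Put $c_e=l_e/L+d_e/L_e$. Formula (1) gives $Z(X)\le c(X)$. It also gives $l(X)/L\le Z(X)$ and $d_e/L_e\le Z(X)$ for each $e\in X$. Hence $c(X)\le(r+1)Z(X)$, and it suffices to minimize $c(X)$.

## 4. A constant ratio for total flow-time scheduling

Let $J$ be a set of $n$ jobs with interval processing times, to be sequenced on one machine. If job $j$ is in position $x_j$ from the end of a sequence $X$, the total flow time is $F(s,X)=\sum_jw_j^sx_j$. Define $Z$ as before. Problem RELROB is NP-hard in this setting [1, Theorem 9].

The following bound is a direct application of the ordering technique of Hall, Schulz, Shmoys and Wein [5]; see [12] for a related result with discrete scenarios. It concerns $Z$, and we make no claim here about $Z-1$.

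**Theorem 6.** *A sequence $X$ with $Z(X)\le2z^*$ can be found in polynomial time.*

**Proof.** Minimize $\mu$ over real $x$ and $\mu$, subject to

$$\sum_{j\in U}x_j\ge\frac{|U|(|U|+1)}2\quad\text{for all }U\subseteq J,\tag{6}$$

$$\sum_jw_j^sx_j\le\mu F(s,Y)\quad\text{for all scenarios }s\text{ and sequences }Y.\tag{7}$$

By linearity, (7) is needed only for scenarios made of interval endpoints. An optimal sequence gives a feasible point with $\mu=z^*$.

Constraints (6) can be separated by sorting $x$. As in [1, Theorem 7], constraints (7) can be separated by a maximum weight assignment, in which placing job $j$ in position $i$ from the end has weight $\max\{w(x_j-\mu i):w\in\{w_j^-,w_j^+\}\}$. The ellipsoid method therefore finds an optimal point $(x,\mu)$ in polynomial time.

Renumber the jobs so that $x_1\le\dots\le x_n$, and put job $i$ in position $i$ from the end. By (6), $ix_i\ge i(i+1)/2$, so $i\le2x_i$. Now (7) gives $Z(X)\le2\mu\le2z^*$. □

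## 5. Concluding remarks

The absolute regret versions of the three network problems all have the same simple 2-approximation. Their relative regret versions differ from one another. For spanning trees, Theorems 1 and 2 show that the best polynomial-time ratio is $\Theta(\log n)$ unless P = NP. We have not tried to optimize the constants.

For shortest paths, the upper bound in Corollary 1 is randomized and quasi-polynomial, while the nearly matching lower bound is stated for deterministic algorithms. By Theorems 3 and 4, progress on Problem MINMAX in either direction transfers to Problem RELROB.

For assignments, our bounds leave a gap between $2^{(\log n)^{1-\varepsilon}}$ and $\sqrt n+1$.
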